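# On the Rate of Convergence of Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an adaptive MCMC algorithm converges when its kernels satisfy a common polynomial drift condition. Suppose that the drift condition gives each kernel the rate $n^{-r}$, and that the kernel changes by $O(n^{-\lambda})$ at step $n$. The law of the $n$th state is then within $O(n^{-\min(r,\lambda\kappa)})$ of the target. Here $\kappa=r/(r+2)$ if the target may move, $\kappa=r/\max(2,r+1)$ if it is fixed, and $\kappa=r/\max(2,r)$ if the changes are also small in the norm of the drift function. These are the exact worst-case orders, apart from a logarithm at one value of $r$ in each of the last two cases. We also find the exact worst-case exponent in the strong law of large numbers. Finally, we show that the adaptive Random Walk Metropolis algorithm converges in total variation at the rate of its step size for a class of heavy-tailed targets, including every Student distribution with finite variance.

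Key words: Adaptive Markov chain Monte Carlo, Convergence rate, Polynomial ergodicity, Heavy tails, Metropolis algorithm.

MSC Numbers: 65C05, 65C40, 60J05, 60F15

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm revises its transition kernel while it runs, using the samples already drawn. The revisions introduce a bias, even when every kernel leaves the target invariant. If the process is stable and the revisions die out, then so does the bias. This paper is about how fast that happens.

Atchadé and Rosenthal (2005) proved two general results. Their Theorem 3.1 bounds the distance between the law of the $n$th state $X_n$ and the current invariant distribution, and their Theorem 3.2 is a strong law of large numbers with no rate. When the kernel changes by $O(n^{-\lambda})$ at step $n$, their bound is $O(n^{-\lambda}\log^2n)$. Andrieu and Atchadé (2007) removed the logarithms. Both papers are confined to geometrically ergodic kernels (see Remark 3.1). Under a polynomial drift condition, Atchadé and Fort (2010, 2012) proved ergodicity, a strong law and a central limit theorem. The best rate that we know of for the law of $X_n$ in that setting is due to Brown and Rosenthal (2026, Theorem 10). Take a fixed target, and a drift condition that gives each kernel the total variation rate $n^{-r}$. For $\lambda\le1$, optimizing the free parameters in their bound gives the exponent $(\lambda(r+1)-2)/(r+3)$, up to logarithms. This is positive only if $\lambda(r+1)>2$.

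We find the exact exponents. Theorem 3.1 is a general bound that sharpens that of Atchadé and Rosenthal under weaker assumptions. Under polynomial drift it gives the rate $n^{-\min(r,\lambda\kappa)}$ for all $r,\lambda>0$ (Theorem 3.2), with $\kappa$ as in Table 1. For $r=3$ and $\lambda=1$, for instance, the exponent rises from $1/3$ to $3/4$ in Case II, and to $1$ in Case III. Theorem 3.3 gives the almost sure rate for ergodic averages. All three theorems allow unbounded functions, and examples show that the exponents cannot be improved.

| Case | Setting | $\kappa$ for the law of $X_n$ | $\kappa$ for averages |
|---|---|---|---|
| I | the invariant distribution may move | $r/(r+2)$ | $r/\max(2,r+1)$ |
| II | the invariant distribution is fixed | $r/\max(2,r+1)$ | $r/\max(2,r+1)$ |
| III | changes are small both in total variation and in the norm of the drift function | $r/\max(2,r)$ | $r/\max(2,r)$ |

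Table 1: Adaptation at speed $n^{-\lambda}$ contributes an error of order $n^{-\lambda\kappa}$.

We then consider the adaptive Random Walk Metropolis (RWM) algorithm of Atchadé and Rosenthal. They obtained the rate $n^{-\lambda}\log^2n$ for targets with super-exponential tails. Theorem 4.1 gives the rate $n^{-\lambda}$ for regular targets with polynomial tails of index $\nu>2$. For $\nu\le2$ and $\lambda=1$ it gives the exponent $\nu/2$, which no rule for choosing the scale in a compact interval can beat.

There is a large literature on convergence without rates; see Roberts and Rosenthal (2007), Fort et al. (2011) and Laitinen and Vihola (2024). Hofstadler et al. (2024) and Hofstadler and Rudolf (2026) give rates for averages when the kernels are contractive and adaptation is increasingly rare. Several of our tools come from earlier work. The centred expansion of a difference of powers of two kernels is used by Andrieu and Moulines (2006). Control of the process through its returns to a level set, and approximate solutions of Poisson's equation, are used by Atchadé and Fort (2010, 2012). Lemma 3.2 is a version of standard subgeometric estimates (Jarner and Roberts (2002), Douc et al. (2007)), proved here to make its uniformity plain. The exponent for the law of $X_n$ in Case I is what the argument of Atchadé and Rosenthal gives once that lemma is available. Our contributions are the better exponents in the rest of Table 1, the lower bounds, and the smoothing estimate behind Theorem 4.1.

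We write $P_n$ for the kernel used at time $n$, $\pi_n$ for its invariant distribution, and $\Delta_n=P_n-P_{n-1}$. For a function $W\ge1$, put $\|\mu\|_W=\sup_{|f|\le W}|\mu(f)|$, so that $\|\cdot\|_1$ is the total variation norm. The adaptation has *$W$-speed* $(\gamma_n)$ if
$$\|\Delta_n(x,\cdot)\|_W\le\gamma_nW(x)\qquad\text{for all }x\text{ and all }n\ge1 .$$
The letter $C$ denotes a finite constant that may change from line to line, and $A\gtrsim B$ means $A\ge B/C$. Section 2 gives the lower bounds and Section 3 the upper bounds. Section 4 treats the RWM algorithm, and Section 5 specializes to Student targets.

## 2 Cautionary Examples

All our lower bounds come from one family of chains that make rare, long excursions. Fix $s>1$ and $0\le q<s-1$, and put $r=s-1-q$. A state $(j,z)$ consists of a depth $j\in\{0,1,2,\dots\}$ and a sign $z\in\{-1,1\}$. Let $J=8^{1/(s-1)}$, and define
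$$V(0)=1,\qquad V(j)=(j+J)^s\quad(j\ge1),\qquad W=V^{q/s}.$$
A kernel is specified by a probability vector $(p_j)_{j\ge0}$ with $\sum_{j\ge1}p_jV(j)\le1/2$, and by probabilities $u$ and $(v_j)_{j\ge0}$.

- From depth $0$, move to depth $j$ with probability $p_j$, and then flip the sign with probability $v_j$.
- From depth $j\ge2$, move to depth $j-1$ and flip the sign with probability $u$.
- From depth $1$, move to depth $0$ and flip the sign with probability $1/2$.

The default values are $u=0$ and $v_j=1/2$, and $v_0$ is never changed. Every such kernel satisfies
$$PV\le V-V^{1-1/s}+2. \tag{2.1}$$
In stationarity the sign is uniform and independent of the depth, and depth $j\ge1$ has probability $\sum_{l\ge j}p_l/(1+\sum_l lp_l)$. In particular, the invariant distribution does not depend on $u$ or $(v_j)$. Our main test function is $f(j,z)=zW(j)\mathbf 1_{\{j\ge1\}}$, which has stationary mean zero.

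**Algorithm 2.1.** Fix a scale $k\ge4$, start at $(0,1)$, and use one of the following rules. Flip probabilities that are not mentioned keep their default values.

**Rule A.** Set $v_k=1$ if the current sign is $-1$, and $v_k=0$ otherwise.

**Rule B.** Fix $\gamma\le k^{-2}$. During an excursion that began at $(k,-1)$, set $u=\frac\gamma2\min(j,k-j)$ when the current depth is $j$.

**Rule C.** Fix $n\ge k$ and $p=1/(2V(k))$. At time $t\le n$, set $p_k=p\,(t-n+k)_+/k$ and $p_0=1-p_k$.

Rules A and B keep the invariant distribution fixed. Rule A has $W$-speed $2p_kW(k)$. Rule B has $1$-speed, $W$-speed and $V$-speed $\gamma$.

Let $m_j$ be the mean sign at depth $j$ in an excursion that begins at depth $k$. Under Rule A, $m_j=1$. Under Rule B,
$$m_j=\frac12\Big(1-\prod_{l=j+1}^k\big(1-\gamma\min(l,k-l)\big)\Big)\ge0 .$$
For $j\le k/2$ the numbers $\min(l,k-l)$ in this product add up to at least $k^2/16$, so $m_j\ge\gamma k^2/64$. All other excursions have mean sign zero. Call the path from one visit to depth $0$ until the next a *cycle*. The expected sum of $f$ over a cycle is $\bar y=p_k\sum_{j=1}^kW(j)m_j$, and so
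$$\bar y\gtrsim p_kk^{q+1}\quad\text{(Rule A)},\qquad \bar y\gtrsim\gamma p_kk^{q+3}\quad\text{(Rule B)}. \tag{2.2}$$

**Proposition 2.1.** *Let $\lambda>0$, and consider one of the pairs*
$$(\text{rule},\kappa)=\big(\mathrm A,\tfrac r{r+1}\big),\quad\big(\mathrm B,\tfrac r2\big),\quad(\mathrm B,1),\quad\big(\mathrm C,\tfrac r{r+2}\big).$$
*For every large $n$ there are a function $|h|\le W$ and a process, which follows that rule up to time $n$ or does not adapt at all, such that*
$$\big|\mathbb E[h(X_n)-\pi_n(h)]\big|\gtrsim n^{-\min(r,\lambda\kappa)} .$$
*The process has $W$-speed $(Ct^{-\lambda})_{t\ge1}$. For Rule B it also has this $1$-speed and $V$-speed. The constants do not depend on $n$.*

*Proof.* Let $p=1/(2V(k))$, which is of order $k^{-s}$. Except under Rule C, take $p_k=p$ and $p_0=1-p$.

If $\lambda\kappa\ge r$, take $k=2n$ and do not adapt. At time $n$ the depth is either $0$ or greater than $n$. So $h=W\mathbf 1_{\{1\le j\le n\}}$ has $\mathbb Eh(X_n)=0$, whereas $\pi(h)\gtrsim n^{-r}$.

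Now let $\lambda\kappa<r$. Adaptation stops at time $n$, so it is enough that the speed be at most $Cn^{-\lambda}$. For the pair $(\mathrm B,1)$, take $k=4$ and $\gamma=n^{-\lambda}$. For the other pairs take $k=\lceil n^{\lambda\kappa/r}\rceil\le n$, with $\gamma=k^{-2}$ in Rule B. The speeds of Rules A, B and C are then of order $k^{-r-1}$, $k^{-2}$ and $k^{-r-2}$ respectively, and each is $O(n^{-\lambda})$.

Under Rules A and B, the probability that the depth is nonzero at a given time is at most $kp\le1/2$. Summing over the possible starting times of the current excursion gives $\mathbb Ef(X_n)\ge\bar y/2$, and (2.2) gives the claim.

Under Rule C, depth $j\in\{1,\dots,k\}$ has probability at most $p(j-1)/k$ at time $n$. Its probability under $\pi_n$ is $p/(1+kp)\ge p(1-kp)$. Since $kp\to0$,
$$\pi_n(|f|)-\mathbb E|f(X_n)|\ge p\sum_{j=1}^kW(j)\Big(1-\frac{j-1}k-kp\Big)\gtrsim k^{-r}. \qquad\square$$

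The same rules slow down the strong law along a single run.

**Proposition 2.2.** *Consider one of the first three pairs in Proposition 2.1, and let $\mu'>\min(1/2,\,r/s,\,\lambda\kappa)$. There is a process with a fixed invariant distribution, and with the speeds stated there, for which*
$$\limsup_{n\to\infty}\ n^{\mu'}\Big|\frac1n\sum_{t<n}f(X_t)\Big|=\infty\qquad a.s.$$

*Proof.* Let $\eta>0$ be small. Take $p_j=c_0j^{-s-\eta}$ for $j=4,8,16,\dots$, and $p_j=0$ for other $j\ge1$, with $c_0$ so small that $\sum_{j\ge1}p_jV(j)\le1/2$. The depths $L_i$ reached in successive cycles are i.i.d., with $\mathbb EL_i^s<\infty$ and $\mathbb EL_i\le1/2$. So almost surely the $i$th cycle ends before time $2i$ for all large $i$. Let $Y_i$ be the sum of $f$ over that cycle. Then $|Y_i|\le CL_i^{q+1}$. Note that $(q+1)/s=1-r/s$.

Suppose first that the minimum equals $1/2$ or $r/s$, and do not adapt. The $Y_i$ are then i.i.d. and symmetric, with $|Y_i|\gtrsim L_i^{q+1}$. If $r/s\ge1/2$ they have finite variance, and the law of the iterated logarithm gives the claim. Otherwise the claim follows because $L_i\ge i^{1/(s+\eta)}$ infinitely often, by the Borel–Cantelli lemma.

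Suppose now that $\lambda\kappa<\min(1/2,r/s)$. Let $k(t)\le t$ be the largest power of $2$ not exceeding $t^{\lambda\kappa/r}$. Adapt only for large $t$, as follows.

- For the first pair, use Rule A with scale $k(t)$ at time $t$.
- For the second, in a cycle starting at time $t$, use Rule B with $k=k(t)$ and $\gamma=k(t)^{-2}$.
- For the third, do the same with $k=4$ and $\gamma=t^{-\lambda}$.

In each case the speed is $O(t^{-\lambda})$. By (2.2), the conditional mean of $Y_i$ given the earlier cycles is $\gtrsim i^{-\lambda\kappa-\eta}$ for all large $i$. The differences between the $Y_i$ and their conditional means have bounded moments of order $w=\min(2,s/(q+1))\in(1,2]$. By the martingale strong law (Hall and Heyde (1980), Theorem 2.18), their partial sums are $o(i^{1/w+\eta})$ almost surely. Since $1/w<1-\lambda\kappa$, for small $\eta$ we get $Y_1+\dots+Y_i\gtrsim i^{1-\lambda\kappa-\eta}$ for all large $i$. $\square$

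## 3 General Ergodicity Results

Let $\mathcal X$ be a standard Borel space. Let $(P_\theta)$ be a family of transition kernels on $\mathcal X$ with invariant distributions $(\pi_\theta)$, both measurable in $\theta$. The parameter space is arbitrary, so $\theta$ may encode the entire past.

**Algorithm 3.1.** Start at $X_0=x_0$ with a parameter $\theta_0$. Let $\mathcal F_n$ denote the history at time $n$, including $(X_n,\theta_n)$.

1. Given $\mathcal F_n$, draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$.
2. Choose $\theta_{n+1}$ from $\mathcal F_n$, $X_{n+1}$ and any auxiliary random variables.

Thus $P_n=P_{\theta_n}$ and $\pi_n=\pi_{\theta_n}$. The symbol $P_n^j$ denotes the $j$th power of $P_n$.

**Assumption A1:** *There are measurable functions $W\ge1$ and $\rho_0\ge\rho_1\ge\dots\ge0$, a constant $K$ with $W\le\rho_0\le KW$, and finite numbers $R_0\ge R_1\ge\cdots$, such that for all $\theta$, $x$ and $n,i,j\ge0$:*

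**A1.1** $\|P_\theta^j(x,\cdot)-\pi_\theta\|_W\le\rho_j(x)$;

**A1.2** *the adaptation has $W$-speed $(\gamma_n)$;*

**A1.3** $\mathbb E[P_n^i\rho_j(X_n)]\le R_j$ *and* $P_\theta^i\rho_j(x_0)\le R_j$.

We shall sometimes add the following condition.

**A1.4** *There are numbers $a_j$ such that $|\Delta_nP_{n-1}^jf|\le\gamma_na_j\rho_j$ for all $|f|\le W$, $n\ge1$ and $j\ge0$.*

Define
$$\Gamma_k^{(1)}=k^2R_0,\qquad\Gamma_k^{(2)}=k\sum_{i<k}R_i,\qquad\Gamma_k^{(3)}=\sum_{i,j<k}a_jR_{\max(i,j)} ,$$
where the indices start at $0$.

**Theorem 3.1.** *Assume (A1.1)–(A1.3). For $|f|\le W$ and $1\le k\le n$,*
$$\big|\mathbb E[f(X_n)-\pi_n(f)]\big|\le3R_k+3K\,\Gamma_k\max_{n-k<t\le n}\gamma_t \tag{3.1}$$
*with $\Gamma=\Gamma^{(1)}$. If $\pi_\theta$ does not depend on $\theta$, one may take $\Gamma=\Gamma^{(2)}$. If (A1.4) holds, one may take $\Gamma=\Gamma^{(3)}$, whether or not $\pi_\theta$ depends on $\theta$.*

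The next assumption involves no moment bound on the adaptive process.

**Assumption A2:** *There are a measurable function $V\ge1$ and constants $s>1$ and $b,c,\varepsilon,\lambda>0$ such that, for all $\theta$:*

**A2.1** $P_\theta V\le V-cV^{1-1/s}+b$;

**A2.2** $\|P_\theta(x,\cdot)-P_\theta(y,\cdot)\|_1\le2(1-\varepsilon)$ *whenever $V(x)+V(y)\le v_*$, where $v_*$ is a constant with $cv_*^{1-1/s}>2b$;*

**A2.3** *the adaptation has $W$-speed $\gamma_n=\gamma_1n^{-\lambda}$, where $W=V^{q/s}$ and $0\le q<s-1$.*

Put $r=s-1-q$. The choice $q=0$ corresponds to bounded functions and total variation. The three cases of Table 1 are as follows.

- *Case I:* nothing further is assumed.
- *Case II:* $\pi_\theta$ does not depend on $\theta$.
- *Case III:* the adaptation has both $1$-speed and $V$-speed $(\gamma_n)$.

**Theorem 3.2.** *Assume (A2). Let $\kappa$ be $r/(r+2)$ in Case I, $r/\max(2,r+1)$ in Case II, and $r/\max(2,r)$ in Case III. Then for $n\ge2$,*
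$$\sup_{|f|\le W}\big|\mathbb E[f(X_n)-\pi_n(f)]\big|\le C\,n^{-\min(r,\lambda\kappa)}, \tag{3.2}$$
*except that the bound is multiplied by $\log n$ if $r=1$ in Case II or $r=2$ in Case III. The constant depends only on $V(x_0)$ and the constants in (A2).*

**Theorem 3.3.** *Assume (A2). Let $\kappa$ be $r/\max(2,r+1)$ in Cases I and II, and $r/\max(2,r)$ in Case III. Put $\mu=\min(1/2,\,r/s,\,\lambda\kappa)$. For every $|f|\le W$ and $\eta>0$,*
$$\frac1n\sum_{t<n}\big(f(X_t)-\pi_t(f)\big)=O(n^{-\mu+\eta})\qquad a.s. \tag{3.3}$$

**Remark 3.1.**

1. The exponents in (3.2) and (3.3) are optimal for every $s$, $q$ and $\lambda$. By (2.1), the kernels of Section 2 satisfy (A2.1) with $c=1$ and $b=2$. They satisfy (A2.2) with $v_*=J^s$ and $\varepsilon=1/2$, because only depth $0$ is then involved and $p_0\ge1/2$. In Proposition 2.1, Rule C matches Case I and Rule B matches Case III. Case II is matched by Rule A if $r\ge1$, and by Rule B if $r\le1$. Proposition 2.2 matches (3.3) in the same way, its Case II examples serving also for Case I. For (3.2), optimality refers to the worst case over algorithms with given constants. We do not claim that the two exceptional logarithms are needed.

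2. Atchadé and Rosenthal (2005) assume (A1.1) with $W=V$ and $\rho_j(x)=r_jV(x)$, where $r_j\to0$. They also assume $\sup_\theta\pi_\theta(V)<\infty$, a condition implying (A1.2), and a condition implying $\sup_n\mathbb EV^2(X_n)<\infty$. The product form forces a geometric rate, because the $V$-operator norms of $P_\theta^j-\pi_\theta$ are submultiplicative in $j$. Hence (A1.1)–(A1.4) hold with $\rho_j=C\varrho^jV$, $R_j=C\varrho^j$ and $a_j=1$, for some $\varrho<1$. Then $\Gamma^{(3)}_k$ is bounded. So Theorem 3.1 replaces the growing factor in their bound, typically $k^2$, by a constant.

3. A moving target makes the law of $X_n$ converge more slowly, but it does not affect the worst-case exponent for averages.

The proofs rest on the identity
$$(P_t^m-P_{t-1}^m)f=\sum_{j<m}P_t^{m-1-j}d_{t,j},\qquad d_{t,j}=\Delta_tP_{t-1}^jf. \tag{3.4}$$
The first lemma shows that each term, once centred, is damped by mixing on either side of $\Delta_t$.

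**Lemma 3.1.** *Assume (A1.1)–(A1.3), and let $|f|\le W$. Then $|d_{t,j}|\le K\gamma_tW$, and for $l\ge i$,*
$$\mathbb E\big|P_t^id_{t,j}(X_t)-P_t^ld_{t,j}(x_0)\big|\le2K\gamma_tR_i. \tag{3.5}$$
*The same bound holds with $\pi_t(d_{t,j})$ in place of $P_t^ld_{t,j}(x_0)$. Under (A1.4), the left side of (3.5) is also at most $2K\gamma_ta_jR_{\max(i,j)}$.*

*Proof.* Since $\Delta_t$ annihilates constants, $d_{t,j}=\Delta_t(P_{t-1}^jf-\pi_{t-1}(f))$. The function in parentheses is bounded by $\rho_j\le KW$, so $|d_{t,j}|\le K\gamma_tW$. By (A1.1),
$$|P_t^id_{t,j}(x)-\pi_t(d_{t,j})|\le K\gamma_t\rho_i(x).$$
Use this at $(i,X_t)$ and at $(l,x_0)$, and apply (A1.3). This proves (3.5) and its variant.

Under (A1.4) we have $|d_{t,j}|\le K\gamma_ta_jW$, so the same argument gives the bound $2K\gamma_ta_jR_i$. The left side of (3.5) is also at most $\gamma_ta_j\mathbb E[P_t^i\rho_j(X_t)+P_t^l\rho_j(x_0)]\le2\gamma_ta_jR_j$. Take the smaller of the two bounds. $\square$

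The second lemma derives (A1) from (A2). Put $T=V^{1/s}$, so that $W=T^q$, and let
$$\omega_j=T^q\min\Big(1,\frac T{j+1}\Big)^{r+1}=\min\big(V^{q/s},\,(j+1)^{q-s}V\big).$$

**Lemma 3.2.** *Assume (A2.1) and (A2.2).*

*(a) $\|P_\theta^j(x,\cdot)-P_\theta^j(y,\cdot)\|_W\le C(\omega_j(x)+\omega_j(y))$.*

*(b) For any adaptation rule, whatever its speed, and all $n\ge0$ and $h\ge1$, we have $\mathbb P(T(X_n)>h)\le Ch^{1-s}$. Also $\pi_\theta(T>h)\le Ch^{1-s}$.*

*(c) (A1.1) and (A1.3) hold with $\rho_j=C(\omega_j+(j+1)^{-r})$ and $R_j=C(j+1)^{-r}$. In Case III, (A1.4) holds with $a_j=1$.*

*Proof.* Suppose that $U\ge0$ is a random variable with $\mathbb EU\le u-c'u^{1-1/s}$, where $u,c'>0$, and put $\delta=c'/s$. By concavity, $(\mathbb EU)^{1/s}\le u^{1/s}-\delta$. Minkowski's inequality then gives
$$\mathbb E(U^{1/s}+t+\delta)^s\le(u^{1/s}+t)^s,\qquad t\ge0. \tag{3.6}$$

(a) Run two copies of $P_\theta$ with the one-step maximal coupling, which keeps them together once they meet. Put $A=(2b+1)/\varepsilon$, $S=V(x)+V(y)$ and $U(x,y)=(A+S)\mathbf 1_{\{x\ne y\}}$. Let $U_j$ be the value of $U$ after $j$ steps, starting from $x\ne y$.

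If $S>v_*$, then
$$\mathbb EU_1\le U_0-cS^{1-1/s}+2b\le U_0-(c-2bv_*^{1/s-1})S^{1-1/s},$$
and $S\ge U_0/(A+1)$. If $S\le v_*$, then $\mathbb EU_1\le(1-\varepsilon)A+S+2b=U_0-1$, and $U_0\le A+v_*$. In both cases $\mathbb EU_1\le U_0-c'U_0^{1-1/s}$, for a fixed $c'>0$.

By (3.6), $(U_j^{1/s}+\delta j)^s\mathbf 1_{\{U_j>0\}}$ is a supermartingale. Since $U_j\ge1$ when $U_j>0$, this and Jensen's inequality give
$$\mathbb E[U_j^{q/s};U_j>0]\le\min\big(U_0^{q/s},\,(1+\delta j)^{q-s}U_0\big).$$
The norm in (a) is at most twice the left side, and $U_0\le(A+2)\max(V(x),V(y))$.

(b) We may assume $h^s\ge v_*$. On $\{V>v_*\}$ we have $P_\theta V\le V-(c/2)V^{1-1/s}$. By (3.6) with $\delta=c/(2s)$, for each $l$ the process
$$(T(X_i)+\delta(i-l))^s\,\mathbf 1\{V(X_l),\dots,V(X_i)>v_*\},\qquad i\ge l,$$
is a supermartingale. If $T(X_n)>h$, then for some $l\le n$ we have $V(X_l),\dots,V(X_n)>v_*$, and either $l=0$ or $V(X_{l-1})\le v_*$. Moreover $\mathbb E[V(X_l);V(X_{l-1})\le v_*]\le v_*+b$. Markov's inequality gives
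$$\mathbb P(T(X_n)>h)\le\sum_{l=0}^n\frac{V(x_0)+v_*+b}{(h+\delta(n-l))^s}\le Ch^{1-s}.$$
For $\pi_\theta$, integrate the inequality
$$P_\theta(V\wedge v)\le V\wedge v-cT^{s-1}\mathbf 1_{\{V\le v\}}+b$$
and let $v\to\infty$. This gives $\pi_\theta(T^{s-1})\le b/c$.

(c) Any law with the tail bound in (b) satisfies
$$\mathbb E[T^s;T\le h]\le Ch,\qquad\mathbb E[T^q;T>h]\le Ch^{-r},$$
and hence $\mathbb E\omega_j\le C(j+1)^{-r}$. Integrating (a) against $\pi_\theta(dy)$ now gives (A1.1). Applying (b) to the process whose adaptation stops at time $n$, and to the nonadaptive chains, gives (A1.3). Since $\omega_0=W$, we have $W\le\rho_0\le KW$.

Finally, $\rho_j$ is a nonnegative, nondecreasing, concave function of $V\in[0,\infty)$. So for each $x$ there are $A_1,A_2\ge0$ such that $\rho_j\le A_1+A_2V$, with equality at $x$. In Case III it follows that
$$|\Delta_nP_{n-1}^jf(x)|\le\int|\Delta_n|(x,dy)\rho_j(y)\le\gamma_n(A_1+A_2V(x))=\gamma_n\rho_j(x).\qquad\square$$

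*Proof of Theorem 3.1.* Write $\gamma=\max_{n-k<t\le n}\gamma_t$. Put $c_t=\pi(f)$ when proving the bound with $\Gamma^{(2)}$, and $c_t=P_t^kf(x_0)$ otherwise. In both cases $|c_t-\pi_t(f)|\le R_k$. Define
$$H_t=P_t^{n-t}f(X_t)-c_t,\qquad n-k\le t\le n .$$
These variables are integrable, since $\mathbb EW(X_t)\le R_0$ and $\pi_\theta(W)\le2R_0$. We have $|\mathbb EH_{n-k}|\le2R_k$, and $\mathbb EH_n$ is within $R_k$ of the quantity to be bounded. It remains to show that $|\mathbb EH_n-\mathbb EH_{n-k}|\le3K\gamma\Gamma_k$.

Let $m=n-t\in\{0,\dots,k-1\}$. Since $\mathbb E[P_{t-1}^mf(X_t)\mid\mathcal F_{t-1}]=P_{t-1}^{m+1}f(X_{t-1})$,
$$\mathbb E[H_t-H_{t-1}]=\mathbb E\big[(P_t^m-P_{t-1}^m)f(X_t)-(c_t-c_{t-1})\big]. \tag{3.7}$$

For the bound with $\Gamma^{(2)}$, note that $\pi(d_{t,j})=0$ when the target is fixed. By (3.4) and Lemma 3.1, (3.7) is at most $2K\gamma\sum_{i<m}R_i$ in absolute value. Now sum over $t$.

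For the other two bounds, apply (3.4) to both terms of (3.7). The expression in brackets becomes
$$\sum_{j<m}\Big[P_t^{m-1-j}d_{t,j}(X_t)-P_t^{k-1-j}d_{t,j}(x_0)\Big]-\sum_{j=m}^{k-1}P_t^{k-1-j}d_{t,j}(x_0). \tag{3.8}$$
Each of these $k$ terms has expected absolute value at most $2K\gamma R_0$. This gives the bound with $\Gamma^{(1)}$.

Now assume (A1.4). As $m$ varies, each pair $(i,j)=(m-1-j,j)$ occurs at most once in the first sum of (3.8). By Lemma 3.1, these sums contribute at most $2K\gamma\Gamma_k^{(3)}$ in total. The $j$th term of the second sum is at most $\gamma a_jR_j$ in absolute value, and it occurs for $j+1$ values of $m$. Since $\sum_{j<k}(j+1)a_jR_j\le\Gamma_k^{(3)}$, the proof is complete. $\square$

*Proof of Theorem 3.2.* By Lemma 3.2, $R_k\le Ck^{-r}$ and $\Gamma_k\le Ck^\beta$, where
$$\beta=2\ \text{ for }\Gamma^{(1)},\qquad\beta=\max(1,2-r)\ \text{ for }\Gamma^{(2)},\qquad\beta=\max(0,2-r)\ \text{ for }\Gamma^{(3)}. \tag{3.9}$$
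In the two exceptional cases the bound on $\Gamma_k$ has an extra factor $\log(k+1)$. In all cases $\kappa=r/(r+\beta)$. Apply Theorem 3.1 with $k=\lceil\frac12\min(n,n^{\lambda/(r+\beta)})\rceil$, noting that $t>n-k$ implies $t\ge n/2$. $\square$

*Proof of Theorem 3.3.* Let $\Gamma=\Gamma^{(2)}$ in Cases I and II, and $\Gamma=\Gamma^{(3)}$ in Case III. With $\beta$ as in (3.9), we again have $\kappa=r/(r+\beta)$. Write $S_n=\sum_{t<n}(f(X_t)-\pi_t(f))$. We work on a block $N\le t<2N$, where $N\ge2$ is a power of $2$, and sums over $t$ below refer to this block. Put
$$h=N^{(1+\eta)/s},\qquad k=\big\lceil\min(h,N^{\lambda/(r+\beta)})\big\rceil,\qquad\tau=\inf\{t\ge0:T(X_t)>h\}.$$
By (A2.1), $\mathbb EV(X_{\tau\wedge2N})\le CN$. Hence $\mathbb P(\tau\le2N)\le CN^{-\eta}$.

Define
$$g_t(x)=\sum_{m<k}\big(P_t^mf(x)-P_t^mf(x_0)\big),\qquad D_t=g_t(X_t)-g_{t-1}(X_t).$$
Then $g_t-P_tg_t=f-P_t^kf$. Summing the bound of Lemma 3.2(a) over $j$ gives $|g_t|\le C_0T^{q+1}$, with $C_0$ independent of $k$. By (3.4) and Lemma 3.1 with $l=i$,
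$$\mathbb E|D_t|\le2K\gamma_t\Gamma_k .$$
No fixed target is needed here, because $g_t$ is centred at $x_0$.

Let $G_t=g_t(X_t)\mathbf 1_{\{t<\tau\}}$, so that $|G_t|\le M:=C_0h^{q+1}$. With $\xi_{t+1}=G_{t+1}-\mathbb E[G_{t+1}\mid\mathcal F_t]$, we have
$$G_{t+1}-G_t=\xi_{t+1}-\mathbf 1_{\{t<\tau\}}\big(f(X_t)-\pi_t(f)\big)+\zeta_t, \tag{3.10}$$
where
$$\zeta_t=\mathbf 1_{\{t<\tau\}}\Big(P_t^kf(X_t)-\pi_t(f)+\mathbb E\big[D_{t+1}-g_{t+1}(X_{t+1})\mathbf 1_{\{\tau=t+1\}}\mid\mathcal F_t\big]\Big).$$
Since $|g_\tau(X_\tau)|\le C_0h^{-r}V(X_\tau)$,
$$Z:=\sum_t\mathbb E|\zeta_t|\le CN\big(R_k+N^{-\lambda}\Gamma_k+h^{-r}\big)\le CN^{1-\mu+\eta}. \tag{3.11}$$

To bound the martingale, write $(G_{t+1}-G_t)^2=G_{t+1}^2-G_t^2-2G_t(G_{t+1}-G_t)$ and use (3.10). This gives
$$\sum_t\mathbb E\xi_{t+1}^2\le\sum_t\mathbb E(G_{t+1}-G_t)^2\le M^2+2MZ+C\sum_t\mathbb E\big[T(X_t)^{2q+1};T(X_t)\le h\big].$$
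By Lemma 3.2(b), each expectation in the last sum is at most $C(1+h^{2q+2-s})\log N$. Since $N\le h^s$,
$$\sum_t\mathbb E\xi_{t+1}^2\le C(M^2+Z^2+N)\log N .$$

On $\{\tau>2N\}$, summing (3.10) gives
$$\max_{N\le n\le2N}|S_n-S_N|\le2M+\sum_t|\zeta_t|+\max_{N\le n\le2N}\Big|\sum_{t=N}^{n-1}\xi_{t+1}\Big|.$$
We have $M\le CN^{1-r/s+\eta}$. By Doob's inequality, the right side therefore has expectation at most $CN^{1-\mu+2\eta}$. So the left side exceeds $N^{1-\mu+3\eta}$ with probability at most $CN^{-\eta}$, which is summable over the powers of $2$. By the Borel–Cantelli lemma, and summing over blocks, $S_n=O(n^{1-\mu+3\eta})$ almost surely. As $\eta$ is arbitrary, (3.3) follows. $\square$

**Remark 3.2.**

1. The bounds on $R_k$ and $\Gamma_k$ enter only in (3.11), where extra powers of $\log k$ are harmless. So if (A2) holds, and (A1.1)–(A1.4) hold with $R_k\le Ck^{-r}$ and $\Gamma_k^{(3)}\le Ck^\beta$ up to such powers, then (3.3) holds with $\kappa=r/(r+\beta)$.

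2. Under the assumptions of Atchadé and Rosenthal (2005), with speed $O(n^{-\lambda})$, the same proof gives (3.3) for $|f|\le V$ with $\mu=\min(1/2,\lambda)$. Take $\tau=\infty$ and $k=N$, so that $Z\le CN^{1-\lambda}$. Since $|G_t|\le CV(X_t)$ has bounded second moments, the maxima over the block of $|G_t|$ and of the martingale both have expectation $O(\sqrt N)$.

## 4 Application to the Random Walk Metropolis Algorithm

Now let $\pi$ be a positive density on $\mathbb R^d$. Write $\varphi_\sigma$ for the $N(0,\sigma^2I_d)$ density, and put $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$. The RWM kernel with scale $\sigma$ is
$$P_\sigma g(x)=g(x)+\int\varphi_\sigma(z)\,\alpha(x,x+z)\,\big(g(x+z)-g(x)\big)\,dz. \tag{4.1}$$
For heavy-tailed targets these kernels fall under Case III. We can do better than Case III, because a change of scale acts like a second derivative, and $P_\sigma^jf$ varies slowly when $j$ is large.

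### 4.1 The algorithm

Fix an interval $I=[\sigma_-,\sigma_+]\subset(0,\infty)$, a target acceptance rate $\bar\tau\in(0,1)$, and positive step sizes $\epsilon_n=O(n^{-\lambda})$ with $0<\lambda\le1$.

**Algorithm 4.1** (Atchadé and Rosenthal (2005)). Start at $x_0\in\mathbb R^d$ and $\sigma_0\in I$. At time $n$:

1. Propose $Y_{n+1}\sim N(X_n,\sigma_n^2I_d)$.
2. Put $X_{n+1}=Y_{n+1}$ with probability $\alpha(X_n,Y_{n+1})$, and $X_{n+1}=X_n$ otherwise.
3. Let $\sigma_{n+1}$ be the point of $I$ nearest to $\sigma_n+\epsilon_n(\alpha(X_n,Y_{n+1})-\bar\tau)$.

We use only that $\sigma_n\in I$ and $|\sigma_n-\sigma_{n-1}|\le Cn^{-\lambda}$. The results therefore hold for any rule with these two properties, whether or not $\sigma_n$ converges.

### 4.2 Rate of convergence of the algorithm

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $U=\log\pi$.

**Assumption A3:** *$U$ is twice continuously differentiable, with $|\nabla U(x)|\le C\langle x\rangle^{-1}$ and $\|\nabla^2U(x)\|\le C\langle x\rangle^{-2}$. For some $\nu>0$,*
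$$\limsup_{|x|\to\infty}\ x\cdot\nabla U(x)\le-(d+\nu).$$

**Theorem 4.1.** *Assume (A3), and let $(X_n)$ be generated by Algorithm 4.1. Let $0\le q<\nu/2$, $W=\langle x\rangle^{2q}$ and $r_0=\nu/2-q$, and let $\eta>0$.*

*(i) The law $\mathcal L(X_n)$ of $X_n$ satisfies*
$$\|\mathcal L(X_n)-\pi\|_W\le\begin{cases}Cn^{-\lambda}&\text{if }r_0>1,\\ Cn^{-\lambda r_0+\eta}&\text{if }r_0\le1.\end{cases}$$

*(ii) For every $|f|\le W$, almost surely,*
$$\frac1n\sum_{t<n}f(X_t)-\pi(f)=O(n^{-\mu+\eta}),\qquad\mu=\min\Big(\frac12,\ \frac{2r_0}{\nu+2},\ \lambda,\ \lambda r_0\Big).$$

For the proof, fix $s\in(1+q,1+\nu/2)$ and put $V=\langle x\rangle^{2s}$. Then $T=\langle x\rangle^2$, and $r=s-1-q$ can be taken arbitrarily close to $r_0$. Constants below are uniform over scales in $I$. The first lemma is a drift computation of the kind found in Jarner and Roberts (2007).

**Lemma 4.1.** *Under (A3), Algorithm 4.1 satisfies (A2).*

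*Proof.* We use Taylor's formula, the bounds $\langle x\rangle/(2\langle z\rangle)\le\langle x+z\rangle\le2\langle x\rangle\langle z\rangle$, and the inequality $|\min(1,e^y)-1-\min(0,y)|\le y^2/2$. For some fixed $m$ they give
$$V(x+z)-V(x)=z\cdot\nabla V(x)+\tfrac12z^{\top}\nabla^2V(x)z+O(\langle z\rangle^m\langle x\rangle^{2s-3}),$$
$$\alpha(x,x+z)=1+\min(0,z\cdot\nabla U(x))+O(\langle z\rangle^m\langle x\rangle^{-2}).$$
By the symmetry $z\mapsto-z$,
$$\int\varphi_\sigma(z)\,(z\cdot\nabla V)\min(0,z\cdot\nabla U)\,dz=\tfrac12\sigma^2\,\nabla V\cdot\nabla U .$$
Substituting in (4.1), we find that as $|x|\to\infty$,
$$P_\sigma V-V=\tfrac12\sigma^2\big(\operatorname{tr}\nabla^2V+\nabla V\cdot\nabla U\big)+O(\langle x\rangle^{2s-3})\le s\sigma^2\langle x\rangle^{2s-2}\big(2s-2-\nu+o(1)\big).$$
Since $2s-2<\nu$ and $P_\sigma V$ is locally bounded, (A2.1) holds. For $x$ and $y$ in any fixed ball, $\varphi_\sigma(y-x)\alpha(x,y)$ is bounded below, which gives (A2.2). Finally,
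$$\|P_{\sigma'}(x,\cdot)-P_\sigma(x,\cdot)\|_W\le\int|\varphi_{\sigma'}-\varphi_\sigma|(z)\,\big(W(x+z)+W(x)\big)\,dz\le C|\sigma'-\sigma|\,W(x),$$
which gives (A2.3). $\square$

The second lemma is the smoothing estimate. As in the classical parametrix method for parabolic equations, we treat $P_\sigma$ as a perturbation of the Gaussian random walk. Put
$$\ell_j(x)=\min(j+1,\langle x\rangle^2),\qquad w_j(x)=W(x)\,\ell_j(x)^r\,(j+1)^{-r-1}.$$

**Lemma 4.2.** *Under (A3), for $|f|\le W$, $\sigma,\sigma'\in I$ and $j\ge0$,*
$$|(P_{\sigma'}-P_\sigma)P_\sigma^jf|\le C|\sigma'-\sigma|\,\log(j+2)\,w_j .$$

*Proof.* Let $Q_\sigma$ be convolution with $\varphi_\sigma$, and let $B_\sigma=P_\sigma-Q_\sigma$. A dot denotes differentiation with respect to the scale. Define the local oscillation
$$\operatorname{Osc}g(x)=\sup_ze^{-|z|}\,|g(x+z)-g(x)|.$$

*Step 1: two basic bounds.* We have
$$B_\sigma g(x)=\int\varphi_\sigma(z)\,(\alpha(x,x+z)-1)\,(g(x+z)-g(x))\,dz,$$
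and $1-\alpha(x,x+z)\le C\langle z\rangle^2/\langle x\rangle$ by (A3). Hence, for every $\varsigma\in I$,
$$|B_\varsigma g(x)|+|\dot B_\varsigma g(x)|\le C\langle x\rangle^{-1}\operatorname{Osc}g(x). \tag{4.2}$$

Next, suppose that $\ell\ge1$, $0\le i\le\ell$, and $|g(x+y)|\le(1+|y|/\sqrt\ell)^{2s}$ for all $y$. Then
$$\operatorname{Osc}(Q_\sigma^ig)(x)\le C(i+1)^{-1/2},\qquad|\dot Q_\varsigma Q_\sigma^ig(x)|\le C(i+1)^{-1}. \tag{4.3}$$
To see this, let $\xi$ be a standard normal vector. The first bound is immediate for $i=0$. For $i\ge1$ it follows from
$$|\nabla Q_\sigma^ig(x+z)|=\frac{|\mathbb E[\xi\,g(x+z+\sigma\sqrt i\,\xi)]|}{\sigma\sqrt i}\le Ci^{-1/2}(1+|z|)^{2s}.$$
The second follows from
$$\dot Q_\varsigma Q_\sigma^ig(x)=\frac{\varsigma}{v}\,\mathbb E\big[(|\xi|^2-d)\,g(x+\sqrt v\,\xi)\big],\qquad v=\varsigma^2+i\sigma^2 .$$

*Step 2: the oscillation of $u_j=P_\sigma^jf$.* Since $\omega_j=w_j\ell_j$ is smallest at the origin, Lemma 3.2(a) gives
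$$|u_j-u_j(0)|\le Cw_j\ell_j. \tag{4.4}$$
Let $A_n$ be the least constant such that $\operatorname{Osc}u_j\le A_nw_j\sqrt{\ell_j}$ everywhere, for all $j\le n$. It is finite because $|u_j|\le CW$. By (4.2) and $\sqrt{\ell_j(x)}\le\langle x\rangle$,
$$|B_\varsigma u_j|+|\dot B_\varsigma u_j|\le CA_nw_j,\qquad j\le n. \tag{4.5}$$

Fix $j\le n$ and $x$, and write $\ell=\ell_j(x)$. Let $0<\delta\le1/2$ and $L=\lfloor\delta\ell\rfloor$. Then $L\le j$ and $L\le(j+1)/2$. Iterating $u_m=Q_\sigma u_{m-1}+B_\sigma u_{m-1}$ gives
$$u_j=u_{j-L}(0)+Q_\sigma^L\big(u_{j-L}-u_{j-L}(0)\big)+\sum_{i<L}Q_\sigma^iB_\sigma u_{j-1-i}. \tag{4.6}$$
The functions $\langle\cdot\rangle$ and $\sqrt{\ell_j}$ are $1$-Lipschitz. So for $j-L\le m\le j$,
$$\ell_m(x+y)\le\ell\,(1+|y|/\sqrt\ell)^2,\qquad w_m(x+y)\le Cw_j(x)\,(1+|y|/\sqrt\ell)^{2s-2}.$$
In view of (4.4) and (4.5), we may therefore apply (4.3) to each nonconstant term of (4.6). This yields
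$$\operatorname{Osc}u_j(x)\le Cw_j(x)\Big(\frac\ell{\sqrt{L+1}}+A_n\sum_{i<L}\frac1{\sqrt{i+1}}\Big)\le C_1w_j(x)\sqrt\ell\,\big(\delta^{-1/2}+A_n\delta^{1/2}\big),$$
where $C_1$ does not depend on $n$, $\delta$ or $f$. Thus $A_n\le C_1(\delta^{-1/2}+A_n\delta^{1/2})$. Fix $\delta$ with $C_1\delta^{1/2}\le1/2$. Then $A_n\le2C_1\delta^{-1/2}$ for all $n$.

*Step 3: conclusion.* Apply $\dot Q_\varsigma$ to (4.6) and use the second bound in (4.3). Together with (4.5), this gives
$$|\dot P_\varsigma u_j(x)|\le|\dot B_\varsigma u_j(x)|+|\dot Q_\varsigma u_j(x)|\le Cw_j(x)\Big(1+\frac\ell{L+1}+\sum_{i<L}\frac1{i+1}\Big)\le Cw_j(x)\log(j+2).$$
Integrate over $\varsigma$ between $\sigma$ and $\sigma'$. $\square$

*Proof of Theorem 4.1.* Take
$$\rho_j=C(j+1)w_j=CT^q\min\Big(1,\frac{T}{j+1}\Big)^r .$$
For large $C$ this dominates the function $\rho_j$ of Lemma 3.2(c), so (A1.1) holds. Since $q+r=s-1$, the tail bound of Lemma 3.2(b) gives (A1.3), as in the proof of Lemma 3.2(c), with a nonincreasing sequence satisfying
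$$R_j\le C(j+1)^{-r}\log(j+2).$$
Lemma 4.1 gives (A1.2) with $\gamma_n=Cn^{-\lambda}$, and Lemma 4.2 gives (A1.4) with $a_j=C\log(j+2)/(j+1)$. Therefore
$$\Gamma_k^{(3)}\le\sum_{m<k}R_m\Big((m+1)a_m+\sum_{j\le m}a_j\Big)\le C\sum_{m<k}(m+1)^{-r}\log^3(m+2).$$
This is bounded if $r>1$, and is at most $Ck^{1-r}\log^4(k+1)$ if $r\le1$.

For (i), apply Theorem 3.1 with $k=\lceil n^\lambda/2\rceil$. Choose $r>1$ if $r_0>1$, and $r$ close to $r_0$ otherwise. For (ii), apply item 1 of Remark 3.2 with $\beta=\max(0,1-r)$, so that $\kappa=\min(1,r)$, and let $s$ approach $1+\nu/2$. $\square$

## 5 A Worked Example

Let $\pi$ be a Student distribution on $\mathbb R^d$ with $\nu$ degrees of freedom and any positive definite scale matrix $\Sigma$. Up to an additive constant,
$$U(x)=-\tfrac12(\nu+d)\log\big(1+x^\top\Sigma^{-1}x/\nu\big),$$
so (A3) holds. Take bounded test functions and step sizes of order $1/n$. Table 2 lists the total variation exponents that our results give for Algorithm 4.1.

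| | Case I | Case II | Case III | Theorem 4.1 |
|---|---|---|---|---|
| $\nu=1$ | $1/5$ | $1/4$ | $1/4$ | $1/2$ |
| $\nu=3$ | $3/7$ | $3/5$ | $3/4$ | $1$ |

Table 2: Exponents for Student targets. The entry $1$ is attained; the others hold up to an arbitrarily small loss.

For $\nu\le2$, the exponent $\nu/2$ of Theorem 4.1 cannot be improved by any rule that keeps the scale in $I$, including a constant one. This follows from a tail comparison, as in Brown and Rosenthal (2026, Theorem 1). For $\max(2,\nu)<2s<\nu+2$, the drift condition of Lemma 4.1 gives $\mathbb E\langle X_n\rangle^{2s}\le Cn$. Hence $\mathbb P(|X_n|>u)\le Cnu^{-2s}$, whereas $\pi(|x|>u)\gtrsim u^{-\nu}$ for $u\ge1$. Taking $u$ to be a large multiple of $n^{1/(2s-\nu)}$, we obtain
$$\|\mathcal L(X_n)-\pi\|_1\gtrsim n^{-\nu/(2s-\nu)} .$$
The exponent tends to $\nu/2$ as $2s\to\nu+2$. So for these targets, the Cauchy distribution among them, adapting the scale at every step leaves the exponent of convergence unchanged. We have not proved matching lower bounds for Algorithm 4.1 itself when $\nu>2$ or $\lambda<1$.
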